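# Learning from Unlabeled Mistakes: The Minimax Price of Action-Free Offline Data in Online Linear-Quadratic Control

Claude

*Autonomous unpublished manuscript*

## Abstract

Recordings of an agent show how the state moved but not which actions moved it. Wu et al. (2024) bound the regret of online learning after $N$ such transitions by order $T/\sqrt N+\sqrt T$, for linear MDPs with identifiable dynamics. We determine how far a guarantee of this kind can be improved in their stochastic example of identifiable dynamics, linear-quadratic-Gaussian control. We consider well-conditioned systems with $m$ inputs, $n\ge 3m$ states, action cost at most $\rho$, and a known stabilizing gain. The data come from an unknown stable linear demonstrator that departs from the optimum by at least $\eta$ in every input direction. For $T\ge n$, and without identifiability, the minimax regret is, up to constant factors,

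$$\rho\sqrt{m^3T}+m\min\Big\{\sqrt{nT},\ \frac{n}{\eta^2}\Big(\frac TN+\log\Big(e+\frac{\eta^4T}{n}\Big)\Big)\Big\}.$$

With action labels, it is the second term alone. The minimax price of missing labels is thus $\rho\sqrt{m^3T}$. This price does not depend on the state dimension and vanishes when actions are free. Neither unlimited passive data nor identifiability reduces it.

## 1. Introduction

State-only recordings are much easier to collect than logs that contain actions. Passive reinforcement learning asks how much online interaction they can replace.

Wu et al. (2024) study this question under *identifiable dynamics*: the learner knows the set of next-state distributions available at each state, but not which action produces which. Their Algorithm 1 learns a value function offline and then uses it as the reward signal of a bandit algorithm. Their Theorem 3.3 has an offline term of order $T/\sqrt N$ and an online term of order $\sqrt T$. Their Corollary 3.4 asks for $N$ proportional to $T$ in order to beat purely online learning. They give no lower bound.

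We answer the corresponding minimax question for linear-quadratic-Gaussian (LQG) control, the example in their Appendix D. For the class described in the abstract and in Definition 2.1, we obtain four conclusions.

1. **Identifiability can be dropped.** Passive data alone need not determine the available outcomes. However, the demonstrator's dynamics and the learner's own dynamics differ only in directions that actions can move. Comparing the two reveals these directions.
2. **The offline term improves to $T/N$ and no further.** The data begin to help at $N\asymp\sqrt{nT}/\eta^2$, under the other conditions of Corollary 3.3.
3. **The online $\sqrt T$ term can be removed only when actions are free.** For $\rho=0$, fixed $\eta$ and $N\ge T$, the regret is logarithmic in $T$. For $\rho>0$, a term $\rho\sqrt{m^3T}$ remains however large $N$ is. Action labels remove exactly this term.
4. **Scalar feedback can lose the gain.** We give a family on which logarithmic regret is attainable, but a learner that sees the effect of its action only through the exact optimal value has regret $\Omega(\sqrt{T/\log T})$.

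The theorems of Wu et al. concern discounted linear MDPs, so our results neither contain nor contradict them. We settle the same question in a model where every rate can be matched with no logarithmic gap.

### 1.1. Related Work

**Online Linear-Quadratic Control.** Without side information, the optimal regret is $\widetilde\Theta(m\sqrt{nT})$ (Simchowitz & Foster, 2020). Polylogarithmic regret is possible under suitable prior knowledge of the system matrices (Faradonbeh et al., 2020; Cassel et al., 2020). Liu (2026) locates the boundary between logarithmic and square-root local minimax regret for structured families. Lee et al. (2024) use a pretrained basis for the dynamics and pay a term linear in $T$ for its misspecification.

**Minimum-Variance Control.** Adaptive control with free actions goes back to Åström & Wittenmark (1973), and logarithmic regret in that setting to Lai (1986). The closest work to our upper bound is Vignola et al. (2026). They show that knowing the range of the input matrix suffices for polylogarithmic regret in minimum-variance control. We claim no novelty for that fact. We show how to obtain the range from an unlabeled trajectory, determine the optimal cost of doing so, and determine the regret that remains when actions are costly.

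**Offline and Passive Data.** Bu et al. (2022) prove an inverse-square law for dynamic pricing with *labeled* offline data: historical prices far from the optimum help most. Our factor $\eta^{-2}$ is its counterpart. Misra et al. (2024) and Song et al. (2024) study sample complexity with action-free data. Schur (2026) identifies latent actions from several diverse demonstrators. In our method, the learner itself serves as the second demonstrator. To our knowledge, the minimax regret of control with an action-free trajectory has not been determined before.

**Techniques.** Our perturbation lemma uses the gradient-domination argument of Fazel et al. (2018). The lower bounds combine perturbations that are invisible in closed loop (Simchowitz & Foster, 2020) with the van Trees inequality (Gill & Levit, 1995), as in Ziemann & Sandberg (2022). Here the perturbations must also be hidden from the passive data.

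## 2. Preliminary

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\sigma_m$ for the $m$-th largest singular value. We put $\langle a\rangle=\min\{a,1\}$. A square matrix $M$ is *$\kappa$-stable* if $\sum_{j\ge0}\|M^j\|\le\kappa$.

Throughout,

$$m\ge1,\quad n\ge3m,\quad T\ge n,\quad N\ge1,\quad \rho\in[0,1],\quad \eta\in(0,1],\quad \kappa\ge5.$$

The positive constants $c,C$, and those hidden in $\asymp$, depend only on $\kappa$.

### 2.1. Linear-Quadratic Control

The state $x_t\in\mathbb R^n$ responds to the action $u_t\in\mathbb R^m$ by

$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad x_1=w_0,$$

where the $w_t\sim\mathcal N(0,W)$ are independent. The stage cost is $x_t^\top Qx_t+u_t^\top Ru_t$, with $Q\succeq I$ and $R\succeq0$.

For a stabilizing gain $K$, let $M_K=A+BK$, and let $P_K$ solve $P_K=Q+K^\top RK+M_K^\top P_KM_K$. If $B$ is injective, the Riccati iteration started at $Q$ is well defined, increasing, and bounded by $P_K$. Its limit $P$, the optimal gain $K^\star=\mathcal K(A,B)$, and $M^\star=A+BK^\star$ satisfy

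$$P=Q+K^{\star\top}RK^\star+M^{\star\top}PM^\star,\qquad RK^\star+B^\top PM^\star=0. \tag{1}$$

With $H=R+B^\top PB$, completing the square gives

$$P_K-P=\sum_{j\ge0}(M_K^\top)^j(K-K^\star)^\top H(K-K^\star)M_K^j. \tag{2}$$

**Online regret.** We measure the cumulative disadvantage of the chosen actions:

$$\mathrm{Reg}(T)=\mathbb E\sum_{t=1}^T(u_t-K^\star x_t)^\top H(u_t-K^\star x_t).$$

This is the expected excess cost over $K^\star$ when both policies also pay the terminal cost $x_{T+1}^\top Px_{T+1}$.

### 2.2. Action-Free Data

Before the online phase, a demonstrator runs the same system for $N$ steps with independent noise. It plays $\bar u_t=F\bar x_t+\bar\xi_t$, where the $\bar\xi_t\sim\mathcal N(0,\Sigma)$ are independent and $\Sigma=0$ is allowed. The passive dataset is $\mathcal D=(\bar x_1,\dots,\bar x_{N+1})$.

**Definition 2.1 (Instance Class).** An instance consists of unknown matrices $(A,B,W,F,\Sigma)$ and known matrices $(Q,R,K_\circ)$ such that:

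- (i) $I\preceq Q\preceq\kappa I$ and $0\preceq R\preceq\rho I$, and the singular values of $B$ and $W$ lie in $[1/\kappa,\kappa]$;
- (ii) $\|K_\circ\|,\|F\|,\|\Sigma\|\le\kappa$, and both $A+BK_\circ$ and $A+BF$ are $\kappa$-stable;
- (iii) $(F-K^\star)(F-K^\star)^\top+\Sigma^2\succeq\eta^2I_m$.

Condition (iii) plays the role of coverage. It asks the demonstrator to make a mistake, systematic or random, in every input direction.

Let $\Pi$ be the orthogonal projector onto the range of $B$. We compare three minimax regrets over this class.

- For $\mathfrak R_{\rm passive}$, the learner receives $\mathcal D$.
- For $\mathfrak R_{\rm labeled}$, it receives $\mathcal D$ and $\bar u_1,\dots,\bar u_N$.
- For $\mathfrak R_{\rm ident}$, it receives $\mathcal D$ and all outcome sets $\Phi(x)=\{\mathcal N(Ax+Bu,W):u\in\mathbb R^m\}$.

The third model is Definition 3.1 of Wu et al. (2024). It amounts to revealing $\Pi$, $(I-\Pi)A$ and $W$.

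**Basic bounds.** We have $I\preceq P\preceq P_{K_\circ}\preceq CI$, so $cI\preceq H\preceq CI$. Equation (1) gives $M^{\star\top}PM^\star\preceq P-I$, and hence $\|M^\star\|\le C$. Since $B(K^\star-K_\circ)=M^\star-M_{K_\circ}$, also $\|K^\star\|\le C$. The same inequality shows that, for some $c_0=c_0(\kappa)\in(0,1)$,

$$\|M-M^\star\|\le c_0\quad\Longrightarrow\quad |P^{1/2}Mx|\le(1-c_0)|P^{1/2}x|\ \text{ for all }x. \tag{3}$$

## 3. Theoretical Analysis

The passive transitions reveal only $A+BF$ and $\Gamma_F=W+B\Sigma B^\top$, and these do not determine $\Pi$. Suppose, however, that the learner plays a gain $K$ with no exploration. It then learns $A+BK$ and $W$. Subtracting gives

$$\big[(A+BF)-(A+BK),\ \ \Gamma_F-W\big]=B\,\big[F-K,\ \ \Sigma B^\top\big]. \tag{4}$$

When $K$ is close to $K^\star$, condition (iii) makes the range of this matrix equal to the range of $B$. Lemma A.1 shows that errors in $B$ within this range affect the optimal gain only through a factor $\rho$. Algorithm 1 combines these two facts.

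**Estimators.** To *fit* a trajectory is to regress $x_{t+1}$ on $x_t$ by least squares, and to return the coefficient matrix and the average outer product of the residuals. To *probe* around $K$ for $h$ steps is to play $u_t=Kx_t+\xi_t$ with fresh $\xi_t\sim\mathcal N(0,I_m)$, and to return $h^{-1}\sum_t x_{t+1}\xi_t^\top$.

Let $\mathrm{proj}(D)$ be the projector onto $m$ leading left singular vectors of $D$. Set $\mathcal K(\widehat A,\widehat B)=K_\circ$ if the pair is not stabilizable or $\widehat B$ is not injective. Put $\alpha=c_0/(3\kappa)$, and let $C_0$ be a sufficiently large constant.

---

**Algorithm 1** Online Control by Comparison with Passive Data

▷ *Offline phase.* Fit $\mathcal D$ to obtain $(\widehat M_F,\widehat\Gamma_F)$.

▷ *Warm-up.* Probe around $K_\circ$ for $\ell=\lceil C_0(n+\log T)+\rho\sqrt{mT}\rceil$ steps to obtain $B_0$. Fit these steps to obtain $\widehat M_0$. Set $K_1=\mathcal K(\widehat M_0-B_0K_\circ,B_0)$.

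▷ *Epochs.* For $k=1,2,\dots$, put

$$\tau_k=2^{k-1}n,\qquad h_k=\lceil\sqrt{n\tau_k}\rceil,\qquad \beta_k=(n/\tau_k)^{1/4},\qquad \epsilon_k=\sqrt{n/\min\{N,\tau_k\}}.$$

1. Play $K_k$ for $\tau_k$ steps, and fit them to obtain $(\widehat M_k,\widehat W_k)$.
2. Set $\widehat D_k=[\widehat M_F-\widehat M_k,\ \widehat\Gamma_F-\widehat W_k]$ and $s_k=\langle\sigma_m(\widehat D_k)\rangle$.
3. If $s_k\beta_k\ge\epsilon_k$, play $K_k$ for $h_k$ more steps and set $\Pi_k=\mathrm{proj}(\widehat D_k)$. Otherwise, probe around $K_k$ for $h_k$ steps to obtain $\widetilde B_k$, and set $\Pi_k=\mathrm{proj}(\widetilde B_k)$.
4. Set $B_k=\Pi_kB_0$ and $K'=\mathcal K(\widehat M_k-B_kK_k,B_k)$. Take $K_{k+1}=K'$ if $\|K'-K_1\|\le2\alpha$, and $K_{k+1}=K_1$ otherwise.

▷ *Safeguard.* If a prescribed action has $|u_t-K_\circ x_t|>T$, play $K_\circ$ instead, from that step on.

---

The algorithm does not need to know $\eta$. Step 3 compares the accuracy $\epsilon_k/s_k$ offered by the passive data with the accuracy $\beta_k$ that probing would give.

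### 3.1. Theoretical Guarantees

Define

$$\Psi=\min\Big\{\sqrt{nT},\ \frac n{\eta^2}\Big(\frac TN+\log\Big(e+\frac{\eta^4T}n\Big)\Big)\Big\}.$$

**Theorem 3.1 (Minimax Regret with Action-Free Data).** *For the class in Definition 2.1 and all parameters in the range stated in Section 2,*

$$\mathfrak R_{\rm passive}\asymp m\Psi+\rho\sqrt{m^3T}.$$

*Algorithm 1 attains the upper bound. The lower bound holds even if the learner knows that $Q=W=I$, $R=\rho I$, $K_\circ=0$ and $\Sigma=0$.*

Appendices A.1 and A.2 contain the proof. The next theorem explains the two terms.

**Theorem 3.2 (Labels and Identifiability).** *Under the same conditions,*

$$\mathfrak R_{\rm labeled}\asymp m\Psi,\qquad \mathfrak R_{\rm ident}\asymp mn\log\frac{eT}n+\rho\sqrt{m^3T}.$$

The proof is in Appendix A.3. Labels remove the term $\rho\sqrt{m^3T}$ and leave $m\Psi$ unchanged. Identifiability reduces $m\Psi$ to a logarithm and leaves $\rho\sqrt{m^3T}$ unchanged. For constant $\eta$ and $N\ge T/\log(eT/n)$, a passive trajectory is already as useful as knowing every outcome set.

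**Corollary 3.3 (When Passive Data Help).** *With no offline data, the minimax regret over the class is of order $m\sqrt{nT}$. Along any sequence of admissible parameters with $\kappa$ fixed, $\mathfrak R_{\rm passive}=o(m\sqrt{nT})$ if and only if*

$$\frac{\eta^2\min\{N,T\}}{\sqrt{nT}}\to\infty\qquad\text{and}\qquad\frac{\rho^2m}{n}\to0.$$

The proof is in Appendix A.4. Even at $\rho=1$, passive data help when the state has many more coordinates than the action: they can replace $n$ by $m$ in the coefficient of $\sqrt T$.

Finally, we examine the reduction to a bandit problem. Take $Q=W=I$, $R=0$ and $x=(y,z)\in\mathbb R^m\times\mathbb R^{n-m}$, with

$$y_{t+1}=\theta^\top z_t+u_t+\text{noise},\qquad z_{t+1}=\text{noise}.$$

This is the drift family of Section 4.3. The optimal action depends only on the context $z_t$. The optimal relative value function is $-|x|^2$, and the optimal mean next state is $0$. Wu et al. use two training signals, the value of the next state and its distance from a planned next state. With the exact value function, and with the optimal mean as the plan, both are functions of $|x_{t+1}|$.

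**Proposition 3.4 (Scalar Feedback).** *Consider the drift family with $\rho=0$. Suppose a learner chooses $u_t$ using only $\mathcal D$, the outcome sets, its own randomness and $(z_s,|x_s|)_{s\le t}$. Its worst-case regret is at least*

$$c\,mn\sqrt{\frac{T}{n+\log T}}.$$

*A learner that uses the full state can attain regret $Cmn\log(eT/n)$.*

The proof is in Appendix A.5.

## 4. Hard Instances

All our examples have $Q=W=I$, $R=\rho I$, $K_\circ=0$ and $\Sigma=0$. The state consists of an outcome block $y$, a context block $z$, and possibly unused coordinates. Every coordinate outside $y$ is fresh noise at each step, and

$$y_{t+1}=A_\theta z_t+B_\theta u_t+\text{noise},\qquad \bar u_t=F_\theta\bar z_t.$$

We call this a *two-layer family*. The Riccati iteration changes only the $z$-block of $I$ and becomes stationary after one step. Hence $K^\star x=K_\theta z$, where

$$K_\theta=-H_\theta^{-1}B_\theta^\top A_\theta,\qquad H_\theta=\rho I+B_\theta^\top B_\theta.$$

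The parameter ranges over $\{\theta\in\mathbb R^{q\times m}:\|\theta\|\le r\}$, where $q\ge m$, $r\le r_0$, and $r_0$ is a small absolute constant. Let $J=[I_m\ \ 0]\in\mathbb R^{m\times q}$.

### 4.1. The Gain Family

Take $q=m$ and $y,z\in\mathbb R^m$, with

$$B_\theta=I+\theta,\qquad A_\theta=\rho I+B_\theta,\qquad F_\theta=-I+2B_\theta^{-1}.$$

Then $A_\theta+B_\theta F_\theta=(\rho+2)I$ and $B_\theta$ is invertible. So neither the law of $\mathcal D$ nor the outcome sets depend on $\theta$. Moreover,

$$K_\theta=-I-\rho H_\theta^{-1}\theta^\top.$$

The action $u=-z$ reveals nothing about $\theta$. It is optimal for every $\theta$ only when $\rho=0$.

### 4.2. The Range Families

Take $q=\lfloor(n-m)/2\rfloor$, so that $q\ge m$ and $q\asymp n$. Let $y\in\mathbb R^{m+q}$ and $z\in\mathbb R^q$. For $\iota\in\{0,1\}$, set

$$F_\theta=F_0=(\eta+2r)J,\qquad B_\theta=\begin{bmatrix}I\\ \theta\end{bmatrix},\qquad A_\theta=\begin{bmatrix}0\\ I-\iota\theta F_0\end{bmatrix}.$$

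Then $K_\theta=-H_\theta^{-1}\theta^\top(I-\iota\theta F_0)$ and $\|K_\theta\|\le2r$. The demonstrator's action is a known function of the state, so labels add no information. For $\iota=1$, the law of $\mathcal D$ does not depend on $\theta$, although the outcome sets do.

### 4.3. The Drift Family

Take $q=n-m$, $r=r_0$, $y\in\mathbb R^m$ and $z\in\mathbb R^q$, with

$$A_\theta=\theta^\top,\qquad B_\theta=I,\qquad F_\theta=2J-\theta^\top.$$

Then $K_\theta=-\theta^\top/(1+\rho)$. Neither the law of $\mathcal D$ nor the outcome sets depend on $\theta$.

### 4.4. Common Properties

In each family, $A$ and $A+BF$ have square zero and norm at most $3$. For small $r_0$, we also have $\|F_\theta\|\le4$, the singular values of $B_\theta$ lie in $[1/2,2]$, and $\sigma_m(F_\theta-K_\theta)\ge\eta$. Thus Definition 2.1 holds.

The maps $\theta\mapsto H_\theta^{-1}$ and $\theta\mapsto I-\iota\theta F_0$ are $O(1)$-Lipschitz in both operator and Frobenius norm. At $\theta=0$ they equal $(1+\rho)^{-1}I$ and $I$. Consequently, $H_\theta^{-1}\theta^\top$ and $H_\theta^{-1}\theta^\top(I-\iota\theta F_0)$ differ from $\theta^\top/(1+\rho)$ by maps that are $O(r)$-Lipschitz in Frobenius norm. For small $r_0$, this gives

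$$\|K_\theta-K_{\theta'}\|_F\ge L\|\theta-\theta'\|_F, \tag{5}$$

with $L=\rho/4$ in the gain family and $L=1/4$ in the others.

## 5. Conclusion

For well-conditioned LQG systems, we determined the minimax value of an action-free trajectory up to constant factors. A demonstrator's mistakes reveal the directions in which actions move the state. In the worst case they do not reveal how much action each movement takes, and learning this costs $\rho\sqrt{m^3T}$.

Our constants depend on the conditioning parameter $\kappa$, and we have not optimized this dependence. The comparison with labeled data is a worst-case one, and labels may help more for a particular randomized demonstrator. We do not treat nonlinear demonstrators or mistakes confined to some input directions.

## A. Deferred Proofs and Auxiliary Lemmas

The three lemmas used below are stated and proved in Appendix A.6. We first record that

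$$n+\log T\le Cn\log(eT/n)\le C\Psi. \tag{6}$$

To see the second inequality, put $v=T/n\ge1$. Then $\log(ev)\le2\sqrt v$, and

$$\log(e+v)\le\log(e+\eta^4v)+\log\eta^{-4}\le3\eta^{-2}\log(e+\eta^4v).$$

### A.1. Proof of Theorem 3.1: Upper Bound

Until Step 6, we analyze the algorithm without its safeguard and let it run past time $T$. The warm-up and the epochs with $\tau_k\le2T$ cover the first $T$ steps, so we consider only these epochs. Write $M_k=A+BK_k$ and $e_k=\|K_k-K^\star\|$.

**Step 1: Warm-up and stability.** Let $\alpha_0\in(0,1)$ be a small constant, subject to the requirements in this step and the next. Define

$$\mathcal G=\{\|\widehat M_0-M_{K_\circ}\|+\|B_0-B\|\le\alpha_0\}.$$

Apply Lemma A.2 with $p=6\log T$, and then Markov's inequality. If $C_0$ is large enough in terms of $\alpha_0$, we get $\mathbb P(\mathcal G^c)\le T^{-6}$.

We have

$$(\widehat M_0-B_0K_\circ)+B_0K^\star-M^\star=(\widehat M_0-M_{K_\circ})+(B_0-B)(K^\star-K_\circ).$$

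On $\mathcal G$, Lemma A.1 therefore gives $e_1\le C\alpha_0\le\alpha$. The acceptance rule then ensures $e_k\le3\alpha$ for all $k$, so every $M_k$ satisfies (3).

For a scalar random variable $X$, write $\|X\|_{(p)}=(\mathbb E|X|^p\mathbf 1_{\mathcal G})^{1/p}$. By $\kappa$-stability during the warm-up, and by the common contraction (3) afterwards,

$$\big\||x_t|\big\|_{(14)}\le C\sqrt n\quad\text{for all }t. \tag{7}$$

**Step 2: A recursion for the gain error.** Define

$$a_k=\langle\|\widehat M_k-M_k\|\rangle,\qquad r_k=\|\Pi_k-\Pi\|,\qquad b=\langle\|\Pi(B_0-B)\|\rangle.$$

We claim that on $\mathcal G$,

$$e_{k+1}\le\tfrac12e_k+C(a_k+r_k+\rho b). \tag{8}$$

Suppose first that $a_k+r_k\le\alpha_0$. From $B_k-B=(\Pi_k-\Pi)B_0+\Pi(B_0-B)$ we get

$$\|B_k-B\|\le C\alpha_0,\qquad\|(I-\Pi)B_k\|\le Cr_k,\qquad\|\Pi(B_k-B)\|\le Cr_k+b.$$

The closed-loop error in Lemma A.1 is

$$\|(\widehat M_k-M_k)+(B_k-B)(K^\star-K_k)\|\le a_k+C\alpha_0e_k.$$

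These constants do not depend on $\alpha_0$. So for small $\alpha_0$, the lemma bounds $\|K'-K^\star\|$ by the right side of (8). If $K'$ is rejected, then $\|K'-K^\star\|>\alpha\ge e_1=e_{k+1}$, and (8) holds again.

Now fix $\alpha_0$. If $a_k+r_k>\alpha_0$, then (8) follows from $e_{k+1}\le3\alpha$ after enlarging $C$.

**Step 3: The subspace error.** Suppose the range of $D$ lies in the range of $B$. Let $\widehat U,\widehat S,\widehat V$ be the leading $m$ singular triples of a matrix $\widehat D$ with $\sigma_m(\widehat D)>0$. Then

$$(I-\Pi)\widehat U=(I-\Pi)(\widehat D-D)\widehat V\widehat S^{-1}.$$

The two projectors have equal rank, so

$$\|\mathrm{proj}(\widehat D)-\Pi\|=\|(I-\Pi)\widehat U\|\le\big\langle\|\widehat D-D\|/\sigma_m(\widehat D)\big\rangle. \tag{9}$$

Let $G_k=[F-K_k,\ \Sigma B^\top]$, $D_k=BG_k$ and $Z_k=\langle\|\widehat D_k-D_k\|\rangle$. Apply Lemma A.2 to $\mathcal D$ and to the warm-up. Apply it also to each later block, conditionally on the past, using (7) for the block's initial state. By (4) and the triangle inequality,

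$$\|a_k\|_{(4)}\le C\beta_k^2,\qquad\|Z_k\|_{(4)}\le C\epsilon_k,\qquad\rho\|b\|_{(4)}\le C\rho\sqrt{m/\ell}\le C\nu, \tag{10}$$

where $\nu^2=\rho\sqrt{m/T}$. Note that $\nu\le C\beta_k$, because $\tau_k\le2T$.

Put $\lambda_k=\min\{\beta_k,\epsilon_k/s_k\}$. There are two cases.

- If epoch $k$ does not probe, then $\lambda_k=\epsilon_k/s_k$. By (9), $r_k\le Z_k/s_k=(Z_k/\epsilon_k)\lambda_k$.
- If it probes, then $\lambda_k=\beta_k$. By (9) and $\sigma_m(B)\ge1/\kappa$, we have $r_k\le2\kappa\langle\|\widetilde B_k-B\|\rangle$. By Lemma A.2, the contribution of this case to $\|r_k\|_{(4)}$ is at most $C\sqrt{n/h_k}\le C\beta_k$.

Together they give

$$\|r_k/\lambda_k\|_{(4)}\le C. \tag{11}$$

**Step 4: Adapting to $\eta$.** Since $\lambda_k\le\beta_k\le1$, equations (8), (10) and (11) give $\|e_{k+1}\|_{(4)}\le\frac12\|e_k\|_{(4)}+C\beta_k$. Since $\beta_1=1$ and $\beta_{k+1}=2^{-1/4}\beta_k$, induction yields the crude bound

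$$\|e_k\|_{(4)}\le C\beta_k.$$

We now sharpen it. Conditions (i) and (iii) give $\sigma_m(G_k)\ge\eta/\kappa-e_k$ and $\sigma_m(D_k)\ge\sigma_m(G_k)/\kappa$. Hence

$$\eta\le C(s_k+e_k+Z_k).$$

The truncations do no harm, since the inequality is trivial when $s_k=1$ or $Z_k=1$. Multiplying by $\lambda_k$ gives

$$\eta\lambda_k\le C(\epsilon_k+\beta_ke_k+Z_k).$$

Use the crude bound, (10), and $\beta_k^2\le\epsilon_k$. We obtain

$$\|\lambda_k\|_{(4)}\le C\omega_k,\qquad\omega_k:=\min\{\beta_k,\epsilon_k/\eta\}. \tag{12}$$

Hölder's inequality and (11) now give $\|r_k\|_{(2)}\le C\omega_k$. We also have $\beta_k^2\le\omega_k$, $\omega_1=1$ and $\omega_{k+1}\ge\omega_k/\sqrt2$. A second induction with (8) gives

$$\|e_k\|_{(2)}\le C(\omega_k+\nu). \tag{13}$$

**Step 5: Summing the losses.** During the warm-up, $x_t$ is centered with covariance at most $CI$. The matrix $K_\circ-K^\star$ has $m$ rows and bounded norm. So the warm-up costs at most $Cm\ell$.

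Consider either block of epoch $k$, and condition on the past at its start, on $\mathcal G$. Each state in the block has covariance at most $CI$. The squared norms of the means sum to at most $C|x_{\rm start}|^2$. Apart from the probing noise, the block therefore costs at most $Cm\tau_ke_k^2+C|x_{\rm start}|^2$.

Probing adds at most $Cmh_k\le Cm\tau_k\beta_k^2$. It occurs only when $\lambda_k=\beta_k$. By (12), the probability that it occurs and $\mathcal G$ holds is at most $C\omega_k^2/\beta_k^2$.

Now use (7), (13) and $n=\tau_k\beta_k^4\le\tau_k\omega_k^2$. The expected total loss on $\mathcal G$ is at most

$$Cm\ell+Cm\sum_k\tau_k(\omega_k^2+\nu^2). \tag{14}$$

The terms in $\nu$ sum to at most $C\rho\sqrt{m^3T}$. For the others, $\sum_k\tau_k\omega_k^2\le\sum_k\sqrt{n\tau_k}\le C\sqrt{nT}$, and also

$$\sum_k\tau_k\omega_k^2\le\sum_k\frac{n\tau_k}{\eta^2N}+\sum_k\min\Big\{\sqrt{n\tau_k},\frac n{\eta^2}\Big\}\le\frac{Cn}{\eta^2}\Big(\frac TN+\log\Big(e+\frac{\eta^4T}n\Big)\Big).$$

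The last step splits the second sum at $\tau_k=n/\eta^4$. By (6), expression (14) is at most $C(m\Psi+\rho\sqrt{m^3T})$.

**Step 6: The safeguard.** The guarded and unguarded processes agree until the safeguard fires. On $\mathcal G$, the unguarded actions satisfy $\||u_t-K_\circ x_t|\|_{(14)}\le C\sqrt n$ by (7). So the probability that $\mathcal G$ holds and the safeguard fires by time $T$ is at most $CT(\sqrt n/T)^{14}\le CT^{-6}$.

In the guarded process,

$$x_{t+1}=M_{K_\circ}x_t+B(u_t-K_\circ x_t)+w_t,\qquad |u_t-K_\circ x_t|\le T.$$

Thus $|x_t|$ has $L^4$ norm at most $CT$, and the total loss has $L^2$ norm at most $CT^3$. By Cauchy–Schwarz, the event that $\mathcal G$ fails or the safeguard fires contributes at most $C$ to the regret. ∎

### A.2. Proof of Theorem 3.1: Lower Bound

Fix a learner and one of the families in Section 4. Draw $\theta$ from the prior of Lemma A.3, and put

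$$\mathcal E=\frac1m\,\mathbb E\sum_{t\le T}|u_t-K_\theta z_t|^2.$$

The worst-case regret is at least $cm\mathcal E$, and we may assume $\mathcal E<\infty$. Lemma A.3 states that

$$\mathcal E\ge cL^2\sum_{t=1}^T\frac{q}{\mathcal J_t/(qm)+q/r^2}, \tag{15}$$

where $\mathcal J_t$ is the prior mean of the trace of the Fisher information available at step $t$.

Suppose $\theta$ enters each transition only through a term $\theta v_s$ in its mean, with $v_s$ determined by the past. The score is then a martingale whose increments are $(\text{noise}_s)v_s^\top$. So each transition contributes $q\,\mathbb E|v_s|^2$ to $\mathcal J_t$.

**The term $m\Psi$.** Use the range families, in which $v_s=u_s-\iota F_0z_s$. A passive transition has $v_s=(1-\iota)F_0\bar z_s$. Since $\|K_\theta\|\le2r$ and $\|F_0\|=\eta+2r$,

$$\frac{\mathcal J_t}{qm}\le\begin{cases}C\big(\mathcal E+t(\eta+r)^2\big),&\iota=1,\\[2pt] C\big(\mathcal E+tr^2+N(\eta+r)^2\big),&\iota=0.\end{cases}$$

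*Case 1: $\eta^4T\le n$.* Take $\iota=1$ and $r=r_0(n/T)^{1/4}$. Then (15) gives $\mathcal E\ge cnT/(\mathcal E+\sqrt{nT})$. Hence $\mathcal E\ge c\sqrt{nT}\ge c\Psi$.

*Case 2: $Y:=\eta^4T/n>1$.* First take $\iota=1$ and $r=r_0\eta$, and write $\mathcal E=vn/\eta^2$. Then (15) gives

$$v\ge c\sum_{t=1}^T\frac1{t+(v+1)n/\eta^4}\ge c\log\Big(1+\frac Y{v+2}\Big).$$

It follows that $Y\le(v+2)(e^{v/c}-1)\le e^{Cv}-1$. Since $Y>1$,

$$\mathcal E\ge c\,\frac n{\eta^2}\log(e+Y).$$

Next take $\iota=0$ and $r=r_0(n/T)^{1/4}\le\eta$. For this family, (15) gives $\mathcal E\ge cnT/(\mathcal E+\sqrt{nT}+N\eta^2)$. Therefore

$$\mathcal E\ge c\min\Big\{\sqrt{nT},\ \frac{nT}{N\eta^2}\Big\}.$$

The larger of the last two bounds is at least $c\Psi$.

**The term $\rho\sqrt{m^3T}$.** If $\rho^2T<m$, this term is at most $m^2$, which is at most $Cm\Psi$ by (6).

Otherwise, use the gain family. The passive data carry no information about $\theta$, and online $v_s=u_s+z_s$. Since $\|K_\theta+I\|\le C\rho r$, we have $\mathcal J_t/m^2\le C(\mathcal E+T\rho^2r^2)$. With $L=\rho/4$, (15) becomes

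$$\mathcal E\ge\frac{c\rho^2mT}{\mathcal E+T\rho^2r^2+m/r^2}.$$

Choose $r^2=r_0^2\sqrt{m/(\rho^2T)}$. The denominator is then at most $\mathcal E+C\rho\sqrt{mT}$. Hence $\mathcal E\ge c\rho\sqrt{mT}$, and the regret is at least $c\rho\sqrt{m^3T}$. ∎

### A.3. Proof of Theorem 3.2

**Labeled data.** Labels add no information in the range families, so the lower bound $cm\Psi$ still holds.

For the upper bound, regress $\bar u_t$ on $\bar x_t$ to obtain $\widehat F$. Let $\widehat\Xi$ be the average outer product of the residuals of this regression with the residuals of the state regression. Put $\widehat G_k=[\widehat F-K_k,\ \widehat\Xi]$. Make three changes to Algorithm 1:

- Omit $\rho\sqrt{mT}$ from $\ell$.
- Use $s_k=\langle\sigma_m(\widehat G_k)\rangle$.
- Set $B_k=\widetilde B_k$ if the epoch probes, and $B_k=\widehat D_k\widehat G_k^{+}$ otherwise, where $+$ denotes the pseudoinverse.

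In the analysis, redefine

$$r_k=\langle\|B_k-B\|\rangle,\qquad Z_k=\langle\|\widehat D_k-D_k\|+\|\widehat G_k-G_k\|\rangle.$$

Lemma A.2 still gives $\|Z_k\|_{(4)}\le C\epsilon_k$. When the epoch does not probe, $\widehat G_k$ has full row rank, so $B_k-B=(\widehat D_k-B\widehat G_k)\widehat G_k^+$. Thus $r_k\le CZ_k/s_k$, and (11) follows as before. The inequality $\eta\le C(s_k+e_k+Z_k)$ follows from $\sigma_m(G_k)\ge\eta/\kappa-e_k$.

Both $\|(I-\Pi)B_k\|$ and $\|\Pi(B_k-B)\|$ are at most $\|B_k-B\|$. So (8) holds without the term $\rho b$. Steps 4–6 now apply with $\nu=0$ and give regret at most $Cm\Psi$.

**Identifiable dynamics.** Run Algorithm 1 with $\Pi_k=\Pi$, and never probe after the warm-up. Then $r_k=0$, so (8) and (10) give $\|e_k\|_{(2)}\le C(\beta_k^2+\nu)$. Bound (14) holds with $\omega_k=\beta_k^2$. Since $\tau_k\beta_k^4=n$, the regret is at most $C(mn\log(eT/n)+\rho\sqrt{m^3T})$.

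For the lower bound, recall that in the drift and gain families neither $\mathcal D$ nor the outcome sets carry information about $\theta$. In the drift family, each online transition contributes $m\,\mathbb E|z_s|^2=qm$ to $\mathcal J_t$. So (15) gives

$$\mathcal E\ge c\sum_{t\le T}\frac q{t+q}\ge cn\log\frac{eT}n.$$

If $\rho^2T\ge m$, the gain family gives regret $c\rho\sqrt{m^3T}$ as before. Otherwise that term is at most $mn$, and the drift bound covers it. ∎

### A.4. Proof of Corollary 3.3

For $N=1$ we have $\Psi=\sqrt{nT}$ and $\epsilon_k>1$. Algorithm 1 then always probes, so its actions do not depend on $\mathcal D$. Both bounds of Theorem 3.1 therefore apply to learning without data, and they give the rate $m\sqrt{nT}$.

For general $N$, put $Y=\eta^4T/n$. Then

$$\frac{\mathfrak R_{\rm passive}}{m\sqrt{nT}}\asymp\rho\sqrt{\frac mn}+\min\Big\{1,\ \frac{\sqrt{nT}}{\eta^2N}+\frac{\log(e+Y)}{\sqrt Y}\Big\}.$$

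Since $\sqrt Y=\eta^2T/\sqrt{nT}$, this tends to zero exactly under the stated conditions. ∎

### A.5. Proof of Proposition 3.4

The upper bound follows from Theorem 3.2.

For the lower bound, put $\mu_s=u_s+\theta^\top z_s=u_s-K_\theta z_s$. The only informative observation from step $s$ is $|y_{s+1}|$, where $y_{s+1}\sim\mathcal N(\mu_s,I_m)$. Its square has the law of $g^2+\chi^2_{m-1}$, with independent terms, where $g\sim\mathcal N(a,1)$ and $a=|\mu_s|$.

By data processing, its Fisher information about $a$ is at most that of $|g|$, which is at most $1$. The score of $|g|$ is $g\tanh(ag)-a$, whose absolute value is at most $a(g^2+1)$. So the information is at most $C\min\{1,a^2\}$.

The map $\theta\mapsto a$ is $|z_s|$-Lipschitz in Frobenius norm. Take $\Lambda=C(n+\log T)$, large enough that $\mathbb E[|z_s|^2\mathbf 1\{|z_s|^2>\Lambda\}]\le1/T$. Then

$$\mathcal J_t\le C\sum_{s\le T}\mathbb E\big[|z_s|^2\min\{1,|\mu_s|^2\}\big]\le C\Lambda m\mathcal E+C.$$

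Now (15) gives $\mathcal E\ge cqT/(\Lambda\mathcal E/q+q)$. Hence $\mathcal E\ge c\min\{q\sqrt{T/\Lambda},\,T\}$. Since $q\asymp n$ and $T\Lambda\ge q^2$, the claim follows. ∎

### A.6. Technical Lemmas

**Lemma A.1 (Errors Within the Range Are Damped by $\rho$).** *Let $\delta=\|\widehat A+\widehat BK^\star-M^\star\|$. If $\delta\le c$ and $\|\widehat B-B\|\le c$, then $(\widehat A,\widehat B)$ is stabilizable, $\widehat B$ is injective, and*

$$\|\mathcal K(\widehat A,\widehat B)-K^\star\|\le C\big(\delta+\|(I-\Pi)\widehat B\|+\rho\|\Pi(\widehat B-B)\|\big).$$

*Proof.* Let $\widehat M=\widehat A+\widehat BK^\star$. For small $c$, this matrix satisfies (3), and $\sigma_m(\widehat B)\ge1/(2\kappa)$. Let $X$ solve $X=Q+K^{\star\top}RK^\star+\widehat M^\top X\widehat M$. Subtracting (1) gives

$$X-P=\widehat M^\top(X-P)\widehat M+\big(\widehat M^\top P\widehat M-M^{\star\top}PM^\star\big),$$

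so $\|X-P\|\le C\delta$.

Put $E=RK^\star+\widehat B^\top X\widehat M$. By (1),

$$E=\widehat B^\top(X\widehat M-PM^\star)+\big((I-\Pi)\widehat B\big)^\top PM^\star+\big(\Pi(\widehat B-B)\big)^\top\Pi PM^\star.$$

Also by (1), $\Pi PM^\star=-B(B^\top B)^{-1}RK^\star$, which has norm at most $C\rho$. So $\|E\|$ satisfies the bound in the lemma. It remains to show $\|\Delta\|\le C\|E\|$, where $\widehat K=\mathcal K(\widehat A,\widehat B)$ and $\Delta=\widehat K-K^\star$.

Let $\widehat P$ be the Riccati solution of the estimated system. Put $M'=\widehat A+\widehat B\widehat K$ and $H_X=R+\widehat B^\top X\widehat B\succeq cI$. Completing the square,

$$Q+\widehat K^\top R\widehat K+M'^\top XM'=X+\Delta^\top E+E^\top\Delta+\Delta^\top H_X\Delta\succeq X-E^\top H_X^{-1}E.$$

Subtract the equation for $\widehat P$. This gives $X-\widehat P\preceq M'^\top(X-\widehat P)M'+C\|E\|^2I$. The matrix $M'$ is stable, so iterating yields

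$$X-\widehat P\preceq C\|E\|^2\sum_{j\ge0}(M'^\top)^jM'^j\preceq C\|E\|^2\widehat P.$$

On the other hand, (2) for the estimated system gives $X-\widehat P\succeq c\Delta^\top\Delta$. In particular $\widehat P\preceq X\preceq CI$. Combining the two inequalities gives $\|\Delta\|\le C\|E\|$. ∎

**Lemma A.2 (Estimation from One Block).** *Let $x_{t+1}=Mx_t+B\xi_t+w_t$ for $t\le\tau$, with $x_1$ fixed. Assume that $\sum_j\|M^j\|\le C$ and that the $\xi_t\sim\mathcal N(0,\Omega)$ are fresh, with $\|\Omega\|\le\kappa$. Let $(\widehat M,\widehat\Gamma)$ be the fit of this trajectory, and let $\widehat B=\tau^{-1}\sum_tx_{t+1}\xi_t^\top$. For labels $Fx_t+\xi_t$, define $\widehat F$ and $\widehat\Xi$ as in Appendix A.3. If $X$ is any of*

$$\|\widehat M-M\|,\quad\|\widehat\Gamma-W-B\Omega B^\top\|,\quad\|\widehat B-B\Omega\|,\quad\|\widehat F-F\|,\quad\|\widehat\Xi-\Omega B^\top\|,$$

*then for all $p\ge1$,*

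$$\big(\mathbb E\langle X\rangle^p\big)^{1/p}\le C\,\frac{\sqrt{n+p}+|x_1|}{\sqrt\tau}.$$

*If instead $x_1\sim\mathcal N(0,W)$ independently, the term $|x_1|$ can be dropped. In that case $X=\|\Pi(\widehat B-B\Omega)\|$ satisfies the bound $C\sqrt{(m+p)/\tau}$.*

*Proof.* Let $v_1,\dots,v_\tau\in\mathbb R^d$ be jointly Gaussian, and suppose their stacked covariance has norm at most $C$. Put

$$S=\frac1\tau\sum_tv_tv_t^\top,\qquad\bar S=\frac1\tau\sum_t\mathrm{Cov}(v_t),\qquad\mu^2=\sum_t|\mathbb Ev_t|^2.$$

We claim that, with probability at least $1-2e^{-s}$,

$$\langle\|S-\bar S\|\rangle\le C(\sqrt{d+s}+\mu)/\sqrt\tau. \tag{16}$$

We may assume $d+s\le\tau$ and $\mu^2\le\tau$, since otherwise (16) is trivial.

Suppose first that $\mu=0$. For a unit vector $a$, the sum $\sum_t(a^\top v_t)^2$ is a combination of $\tau$ independent $\chi_1^2$ variables with weights in $[0,C]$. By Laurent & Massart (2000, Lemma 1), it lies within $C(\sqrt{\tau s}+s)$ of its mean with probability at least $1-2e^{-s}$. A union bound over a $1/4$-net with at most $9^d$ points gives $\|S-\bar S\|\le C\sqrt{(d+s)/\tau}$.

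In general, apply this to the centered vectors. On the same event, their $d\times\tau$ matrix has norm at most $C\sqrt\tau$. Adding the means therefore changes $S$ by at most $C\mu/\sqrt\tau+\mu^2/\tau$. This proves (16).

Now let $\zeta_t=B\xi_t+w_t$ and $v_t=(x_t,x_{t+1},\xi_t,\zeta_t)$. The map from the standardized noise to the centered stacked vector has norm at most $C\sum_j\|M^j\|\le C$. Also $d\le4n$ and $\mu\le C|x_1|$. The case $\tau=1$ is trivial. For $\tau\ge2$ we have $\bar S_{xx}\succeq I/(2\kappa)$, while $\bar S_{\zeta x}=0$ and $\bar S_{\xi x}=0$.

The matrix $\widehat B$ is a block of $S$, and the corresponding block of $\bar S$ is $B\Omega$. If $\|S-\bar S\|\le1/(4\kappa)$, then $S_{xx}\succeq I/(4\kappa)$, and

$$\widehat M-M=S_{\zeta x}S_{xx}^{-1},\qquad\widehat\Gamma=S_{\zeta\zeta}-S_{\zeta x}S_{xx}^{-1}S_{x\zeta},$$

$$\widehat F-F=S_{\xi x}S_{xx}^{-1},\qquad\widehat\Xi=S_{\xi\zeta}-S_{\xi x}S_{xx}^{-1}S_{x\zeta}.$$

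So $X\le C\|S-\bar S\|$ in this case. Otherwise $\langle X\rangle\le1\le4\kappa\langle\|S-\bar S\|\rangle$. Integrating the tail bound (16) gives the moment bound.

If $x_1\sim\mathcal N(0,W)$, include it among the noise variables, so that $\mu=0$. For the last assertion, apply (16) to $v_t=(U^\top x_{t+1},\xi_t)\in\mathbb R^{2m}$, where $U$ is an orthonormal basis of the range of $B$. ∎

**Lemma A.3 (From Regret to Information).** *Consider a two-layer family that satisfies (5). Let $\mathcal F_t$ contain everything the learner knows when choosing $u_t$, including its random seed, except $z_t$. There is a prior on $\{\|\theta\|\le r\}$ for which (15) holds, where $\mathcal J_t$ is the prior mean of the trace of the Fisher information in $\mathcal F_t$.*

*Proof.* Let $\gamma$ be the density of a $q\times m$ matrix with independent $\mathcal N(0,s^2)$ entries, where $s^2=r^2/(64q)$. Let $\chi$ equal $1$ on $[0,1/2]$, vanish on $[1,\infty)$, and be linear in between. Take the prior density proportional to $f^2$, where

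$$f(\theta)=\chi(\|\theta\|/r)\sqrt{\gamma(\theta)}.$$

Under $\gamma$ we have $\mathbb E\|\theta\|\le s(\sqrt q+\sqrt m)\le r/4$. Markov's inequality gives $\int f^2\ge1/2$. Also $\int|\nabla f|^2\le8/r^2+qm/(2s^2)$. So the trace of the prior's Fisher information is

$$\mathcal J_{\rm prior}=\frac{4\int|\nabla f|^2}{\int f^2}\le\frac{Cq^2m}{r^2}.$$

The prior density is Lipschitz and compactly supported. In our applications the likelihoods are smooth in $\theta$, and their scores are centered and square integrable. The van Trees inequality (Gill & Levit, 1995), in its trace form for a $qm$-dimensional parameter, gives

$$\mathbb E\big\|\theta-\mathbb E[\theta\mid\mathcal F_t]\big\|_F^2\ge\frac{(qm)^2}{\mathcal J_t+\mathcal J_{\rm prior}}.$$

The context $z_t\sim\mathcal N(0,I)$ is independent of $(\theta,\mathcal F_t)$. Hence the best mean-square predictor of $K_\theta z_t$ available to the learner is $\mathbb E[K_\theta\mid\mathcal F_t]z_t$. Let $\theta'$ be a conditionally independent copy of $\theta$ given $\mathcal F_t$. By (5),

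$$\mathbb E|u_t-K_\theta z_t|^2\ge\tfrac12\mathbb E\|K_\theta-K_{\theta'}\|_F^2\ge\tfrac12L^2\,\mathbb E\|\theta-\theta'\|_F^2=L^2\,\mathbb E\big\|\theta-\mathbb E[\theta\mid\mathcal F_t]\big\|_F^2.$$

Summing over $t$ and dividing by $m$ gives (15). ∎
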